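# When Is Fair Decision-Focused Learning Tractable? A Computational Transition at α = 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair decision-focused learning trains a predictor to minimize the regret of the group-based $\alpha$-fair allocation that its predictions induce. We ask how the fairness parameter affects the difficulty of this training problem. We consider one resource, linear scores, and a benchmark whose predictions lie in the range $[1,\kappa]$ of the true impacts. For an exponential output layer, we determine the best polynomial-time approximation ratio for every $\alpha>0$, up to constants depending on $\alpha$ and assuming $\mathrm P\ne\mathrm{NP}$. For $1\le\alpha\le2$, the regret is convex and the ratio is one. For $\alpha<1$, the ratio has order $\log\kappa$. For $\alpha>2$, it has order $(\kappa^{1-1/\alpha}/\log\kappa)^{\omega}$, where $\omega=(\alpha-2)(\alpha-1)^2/((\alpha-1)^2+1)$. The transition at $\alpha=2$ is caused by the group structure, and on a single training instance it disappears once the predictor can use group membership. The output layer also matters: with softplus, no constant ratio is achievable for any $\alpha\neq1$.

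## 1 Introduction

Agencies that distribute medical care or social services often act on predicted benefits. Decision-focused learning (DFL) fits the predictor to the quality of the resulting decisions (Donti et al., 2017; Elmachtoub and Grigas, 2022). Wang and Chen (2026) bring this approach to fair resource allocation. They introduce a welfare measure that applies $\alpha$-fairness within groups and again across groups, solve the single-resource allocation in closed form, and train by differentiating that solution.

Their generalization bound concerns a global minimizer of the training loss. Their algorithms seek stationary points, because the regret is nonconvex in general. The choice of training method can matter a great deal. In their healthcare experiment with a linear predictor, training on regret alone gives a test regret of $0.229$, while adding a prediction loss gives $0.130$ in the same model class.

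We ask *for which fairness levels the training problem can be solved efficiently, and how closely it can be approximated at the others*. The parameter $\alpha$ is normally chosen on ethical grounds, and the allocation problem is convex at every value. The training problem turns out to depend sharply on this choice.

A stylized example shows why. When $\alpha>1$, a lower predicted impact attracts more of the resource. Suppose a predictor overstates impacts throughout one group, which is therefore underfunded, and we correct the prediction for one member. If $\alpha<2$, the remaining members fall further behind the other groups. If $\alpha>2$, they catch up, because the group's budget grows faster than its predicted need. In the second case, being right about a few members can be far better than improving slightly on all of them. Selecting those members with a shared parameter vector is a combinatorial problem.

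We make four contributions.

1. We show that with an exponential output layer, the regret is convex on all instances exactly when $1\le\alpha\le2$. Except in the trivial case $\alpha=1$, no other differentiable output layer makes it convex.
2. We determine the order of the optimal approximation ratio for every $\alpha$. For $\alpha>2$, a new convex relaxation matches an NP-hardness bound, including the logarithmic factor.
3. We identify a computational cost of group-blind prediction. For $\alpha>2$, the full hardness occurs on one training instance, and adding group indicators to the features removes it.
4. We prove that the softplus layer used by Wang and Chen admits no constant approximation ratio for any $\alpha\ne1$, even with two stakeholders per instance.

Section 2 discusses earlier work, Section 3 defines the problem, Section 4 states the results, and Section 5 discusses their scope. Proofs are in the appendices.

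## 2 Related Work

We draw on three areas: the complexity of DFL, convexity in logit models, and hardness of approximation.

### 2.1 Complexity of Decision-Focused Learning

For linear decision problems, regret minimization contains binary classification and is NP-hard (Elmachtoub and Grigas, 2022). Bucarey et al. (2023) prove NP-completeness and give a polynomial-time test for zero regret when the true optima are unique. These regrets are discontinuous, whereas the single-resource regret studied here is smooth.

Other work designs tractable surrogates. Shah et al. (2022) learn local decision losses, and Garg and Li (2026) bound allocation regret by the excess risk of a normalized squared loss. We instead ask how closely any efficient algorithm can compete with the best predictor in a possibly misspecified class. To our knowledge, this ratio has not been studied for $\alpha$-fair allocation.

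### 2.2 Logit Models and Convex Surrogates

The closed-form allocation of Wang and Chen has the form of a nested logit model (McFadden, 1978). The log-likelihood of that model is concave in the utility coefficients when the nesting parameter lies in $(0,1]$ (Daganzo and Kusnic, 1993). Here the parameter exceeds one exactly when $\alpha>2$. Sypherd et al. (2022) study a related family of classification losses whose convexity depends on a tuning parameter.

Our convexity proof uses the rules of geometric programming (Boyd et al., 2007). The upper bound for $\alpha<1$ adapts the classical comparison of Kullback–Leibler and Hellinger divergences (Birgé and Massart, 1998). The relaxation for $\alpha>2$ uses secant bounds in the manner of McCormick (1976).

### 2.3 Hardness of Approximation

Our reductions start from Smooth Label Cover (Khot, 2002; Guruswami et al., 2012). The linear encoding of labelings, the two-list decoding, and the use of the Berry–Esseen theorem follow Guruswami et al. (2012) and Briët et al. (2015). We adapt their argument to parameters of arbitrary magnitude that satisfy the constraints only approximately. We then construct allocation instances that give the tight ratios.

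## 3 Problem Formulation: Training for Fair Allocation

An *instance* has $m$ stakeholders, partitioned into groups $G_1,\dots,G_K$, and a budget $Q>0$. Stakeholder $i$ has features $\mathbf x_i\in\mathbb R^q$, cost $c_i>0$, and impact $r_i>0$. An allocation $\mathbf d\ge0$ must satisfy $\sum_i c_id_i\le Q$.

### 3.1 Allocation and Regret

For $\alpha\ne1$, write $\gamma=|1-\alpha|$. Up to a positive factor, the group-based measure of Wang and Chen is

$$
W(\mathbf d;\mathbf r)=\operatorname{sgn}(1-\alpha)\sum_{k}\Big(\sum_{i\in G_k}(r_id_i)^{1-\alpha}\Big)^{\gamma}.
$$

Define

$$
\tau=\frac{1-\alpha}{\alpha},\qquad
\sigma=\begin{cases}\gamma/(1+\gamma),&\alpha<1,\\ \gamma(1+\gamma)/(1+\gamma^2),&\alpha>1,\end{cases}
$$

and let $y_i=(r_i/c_i)^\tau$ and $S_k=\sum_{i\in G_k}y_i$. Their Proposition 1 states that the maximizer $\mathbf d^*(\mathbf r)$ has budget shares

$$
p_i:=\frac{c_id_i^*}{Q}=P_k\,p_{i|k},\qquad p_{i|k}=\frac{y_i}{S_k},\qquad P_k=\frac{S_k^\sigma}{\sum_jS_j^\sigma}\qquad(i\in G_k).\tag{1}
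$$

The *normalized regret* of a prediction $\hat{\mathbf r}$ is

$$
\ell=\frac{W(\mathbf d^*(\mathbf r);\mathbf r)-W(\mathbf d^*(\hat{\mathbf r});\mathbf r)}{|W(\mathbf d^*(\mathbf r);\mathbf r)|}.
$$

At $\alpha=1$ the allocation ignores the prediction, and we set $\ell=0$. Otherwise, define

$$
v_i=\tau\log\frac{\hat r_i}{r_i},\qquad M_k=\sum_{i\in G_k}p_{i|k}e^{v_i},\qquad H_k=\sum_{i\in G_k}p_{i|k}e^{-\gamma v_i},\qquad Z=\sum_kP_kM_k^\sigma .
$$

**Proposition 1 (Regret formula).** *For every positive allocation $\mathbf d$,*

$$
\frac{W(\mathbf d;\mathbf r)}{W(\mathbf d^*(\mathbf r);\mathbf r)}=\sum_kP_k\Big(\sum_{i\in G_k}p_{i|k}(d_i/d_i^*)^{1-\alpha}\Big)^\gamma.\tag{2}
$$

*For $\mathbf d=\mathbf d^*(\hat{\mathbf r})$, we have $d_i/d_i^*=e^{v_i}M_k^{\sigma-1}/Z$. In particular, for $\alpha>1$,*

$$
1+\ell=Z^{g}\sum_kP_kA_k,\qquad A_k=M_k^{-\omega}H_k^\gamma,\tag{3}
$$

*where $g=\gamma^2$ and*

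$$
\omega=(\sigma-1)g=\frac{(\alpha-2)(\alpha-1)^2}{(\alpha-1)^2+1}.
$$

### 3.2 The Training Problem

A predictor computes *scores* $z_i=\theta^\top\mathbf x_i$ and outputs $\hat r_i=\phi(z_i)$. The *link* $\phi$ is positive, continuous and strictly increasing, with $\phi(0)=1$. We study the exponential link $e^z$ and the softplus link $\log_2(1+e^z)$. The base of the logarithm does not affect allocations.

Fix rational numbers $\alpha>0$ and $B>0$, and let $\kappa=\phi(B)$. The input is a list of $N$ instances with rational data. Impacts lie in $[1,\kappa]$ and are specified by rational *true scores* $\phi^{-1}(r_i)\in[0,B]$. Let $\hat\ell(\theta)$ be the average regret over the list, and set

$$
\Theta_B=\{\theta:\text{all training scores lie in }[0,B]\},\qquad \mathrm{OPT}=\min_{\theta\in\Theta_B}\hat\ell(\theta).
$$

A *$\rho$-approximation algorithm* runs in time polynomial in the input size and $1/\varepsilon$, and returns a rational $\theta$ with $\hat\ell(\theta)\le\rho\,\mathrm{OPT}+\varepsilon$. Let $\rho^*$ be the infimum of the ratios $\rho\ge1$ for which such an algorithm exists.

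The algorithm may return a parameter outside $\Theta_B$. Our lower bounds therefore cover unconstrained and regularized training.

## 4 Complexity of Fair Decision-Focused Learning

### 4.1 Convexity

**Proposition 2 (Convexity).**

1. *Under the exponential link, the regret is convex in $\mathbf z\in\mathbb R^m$ for all instances if and only if $1\le\alpha\le2$. For instances with one group, it is convex for every $\alpha\ge1$.*
2. *Let $\alpha\ne1$. If a differentiable link makes the regret convex on $[0,B]^m$ for all instances, then $\phi(z)=e^{az}$ on $[0,B]$ for some $a>0$.*

**Remark 1 (Prediction objectives).** For $1\le\alpha\le2$, convexity extends to three-objective training if prediction errors are measured on the logarithmic scale. Let $E_k$ be the mean squared score error of group $k$, and let a bar denote an unweighted mean over groups. The accuracy and disparity terms, with weights $\mu$ and $\lambda$, sum to

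$$
\mu\sum_k\frac{|G_k|}{m}E_k+\frac\lambda K\sum_k|E_k-\bar E|=\max_{\mathbf s\in[-1,1]^K}\sum_k\Big(\mu\frac{|G_k|}m+\lambda\frac{s_k-\bar s}K\Big)E_k .
$$

If $2\lambda(K-1)/K^2\le\mu\min_k|G_k|/m$, all coefficients are nonnegative, so the sum is convex. This is the familiar monotonicity condition for mean–deviation objectives (Ogryczak and Ruszczyński, 1999).

### 4.2 The Optimal Approximation Ratio

We write $\asymp$ for equality up to positive factors depending only on $\alpha$.

**Theorem 1 (Approximation threshold).** *Assume $\mathrm P\neq\mathrm{NP}$. Under the exponential link, for $B=\log\kappa\ge2$,*

$$
\begin{aligned}
\rho^*&\asymp\log\kappa&&\text{if }0<\alpha<1,\\
\rho^*&=1&&\text{if }1\le\alpha\le2,\\
\rho^*&\asymp\Big(\frac{\kappa^{1-1/\alpha}}{\log\kappa}\Big)^{\omega}&&\text{if }\alpha>2.
\end{aligned}
$$

*Each upper bound is unconditional and is attained by one convex program, whose output lies in $\Theta_B$. The lower bounds hold for instances with two groups and unit costs.*

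None of the ratios depends on $m$, $K$, $N$ or $q$. At $\alpha=4$, the largest value reported by Wang and Chen, the ratio has order $\kappa^{1.35}/(\log\kappa)^{1.8}$.

For $\alpha>2$, the only factor in (3) that is not log-convex is $M_k^{-\omega}$. Replacing its exponentials by secants gives a convex approximation of $1+\ell$. To approximate $\ell$ itself, which may be close to zero, we split it into nonnegative group terms and treat small and large terms separately. The lower bound shows that no efficient method improves on this relaxation by more than a constant.

### 4.3 Group-Blind Prediction

**Theorem 2 (Cost of group blindness).** *Let $\alpha>2$, use the exponential link, and restrict the input to one instance with any number of groups.*

1. *If the features include the indicator of every group, then $\rho^*=1$.*
2. *For general features and $B\ge2$, $\rho^*\asymp(\kappa^{1-1/\alpha}/\log\kappa)^\omega$ unless $\mathrm P=\mathrm{NP}$.*

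Group intercepts let the predictor set group budgets separately from the shares within each group. Without them, it may have to steer group budgets through individual predictions.

### 4.4 The Softplus Link

**Theorem 3 (No constant ratio).** *Under the softplus link, for every $\alpha\ne1$ and every $B>0$, $\rho^*=\infty$ unless $\mathrm P=\mathrm{NP}$. This holds with two stakeholders and unit costs in every instance.*

The cause is scale invariance. Every positive multiple of $\mathbf r$ has zero regret. The corresponding scores form a straight line under the exponential link, but generally a curve under softplus. A line can meet this curve at two separated points, which encodes a binary choice.

**Remark 2 (Two resources).** With two resources, no constant ratio is possible for any $\alpha>0$ or any link, unless $\mathrm P=\mathrm{NP}$. Take two stakeholders in one group, with utilities $\sum_jr_{ij}d_{ij}$ and unit costs and budgets. Set $r_{11}=r_{22}=\kappa$ and $r_{12}=r_{21}=1$. Give the diagonal entries the score $\theta_0+\theta^\top\mathbf x$ and the other entries the score $\theta_0$.

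If $\theta^\top\mathbf x>0$, each stakeholder receives the resource that suits it. Otherwise, with ties broken pessimistically, the resources are swapped. The regret is thus a multiple of the 0–1 loss, as in Elmachtoub and Grigas (2022). The range constraint is met by taking $\theta_0=B/2$ and scaling $\theta$. Minimizing the 0–1 loss over halfspaces is NP-hard to approximate within any constant (Guruswami and Raghavendra, 2009).

## 5 Conclusion and Discussion

The fairness level, the output layer, and access to group membership each affect whether fair decision-focused training is tractable. For one resource and $1<\alpha\le2$, replacing softplus by an exponential turns an inapproximable problem into a convex one. This range includes the main experimental setting of Wang and Chen. Above $\alpha=2$, the two-level measure creates a difficulty that is absent with a single group.

These are worst-case results for linear scores, and they do not predict the behavior of gradient descent on a particular dataset. Each link is compared with the best predictor that uses the same link. The lower bounds concern algorithms that return such a predictor, and we leave open whether a larger model class can evade them. The leading constants in Theorem 1 also remain to be determined.

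## Appendix A. Regret Formula and Convexity

**Proof of Proposition 1.** Let $T_k=\sum_{i\in G_k}(r_id_i^*)^{1-\alpha}$. At the optimum, $\partial W/\partial d_i$ is proportional to $c_i$. Multiplying by $d_i^*$ shows that $T_k^{\gamma-1}(r_id_i^*)^{1-\alpha}$ is proportional to $p_i$, with the same constant for all $i$. Hence

$$
(r_id_i^*)^{1-\alpha}/T_k=p_{i|k},\qquad T_k^\gamma\Big/\sum_jT_j^\gamma=P_k,
$$

which gives (2). Replacing $\mathbf r$ by $\hat{\mathbf r}$ in (1) multiplies $y_i$ by $e^{v_i}$, $S_k$ by $M_k$, and $\sum_jS_j^\sigma$ by $Z$. This gives the formula for $d_i/d_i^*$, and substituting it into (2) gives (3). $\square$

A *pair instance* has two singleton groups and unit costs. For $\alpha\ne1$, its regret is a smooth function $F(\Delta)$ of

$$
\Delta=\log(\hat r_1/\hat r_2)-\log(r_1/r_2).
$$

By (1), the first budget share is a nonconstant logistic function of $\Delta$. Welfare is strictly concave along the budget line and is maximized at $\Delta=0$. Therefore

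$$
F(0)=0,\qquad \Delta F'(\Delta)>0\quad\text{for }\Delta\ne0.\tag{4}
$$

**Proof of Proposition 2.** *Part 1.* The case $\alpha=1$ is trivial. Under the exponential link, $\mathbf v$ is affine in $\mathbf z$. Log-convexity is preserved by sums, products and nonnegative powers, so $M_k$, $H_k$ and $Z$ are log-convex.

For $1<\alpha\le2$ we have $\omega\le0$, so (3) is log-convex and hence convex. For one group and any $\alpha>1$, (3) equals $M_1^gH_1^\gamma$, which is also log-convex.

For $\alpha<1$, the regret of a pair instance is bounded and nonconstant on $\mathbb R^2$, so it is not convex. For $\alpha>2$, the instance of Appendix C.2 violates Jensen's inequality when its parameter $L$ is large.

*Part 2.* Take the pair instance with true scores $(B,0)$ and write $\psi=\log\phi$. On the diagonal $z_1=z_2=z$, the regret is constant, and its gradient is $F'(-\psi(B))\,\psi'(z)\,(1,-1)$. The first factor is nonzero by (4). A differentiable convex function that is constant on an interior segment has a constant gradient on that segment. Hence $\psi'$ is constant on $(0,B)$. $\square$

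## Appendix B. Upper Bounds in Theorem 1

Write $L=|\tau|B$ and $\chi(x)=e^x-1-x$. The letter $C$ denotes constants depending only on $\alpha$. For $\theta\in\Theta_B$, each $v_i$ lies in a known interval $I_i\subseteq[-L,L]$ of length $L$.

Modulo directions that change no score, $\Theta_B$ is a bounded rational polytope. The objectives below are explicit, and they are Lipschitz in the scores with constants depending only on $\alpha$ and $B$. The ellipsoid method, run in the affine hull of the feasible set, therefore solves each program to accuracy $\varepsilon$ in polynomial time (Grötschel et al., 1988). Together with Proposition 2, this settles $1\le\alpha\le2$.

### B.1 The Case α < 1

Let

$$
\delta_i=\log(d_i/d_i^*)=v_i-(1-\sigma)\log M_k-\log Z.
$$

Since $0<\sigma<1$, each $\delta_i$ is concave in $\mathbf v$, and $\delta_i\ge-2L$ on $\Theta_B$. Both allocations exhaust the budget, so $\sum_ip_ie^{\delta_i}=1$. We use the convex surrogate

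$$
D=-\sum_ip_i\delta_i=\sum_ip_i\chi(\delta_i).
$$

Applying Jensen's inequality to both sums in (2) gives $\ell\le1-e^{-\gamma^2D}\le\gamma^2D$. In the other direction, the inequality $x^\gamma\le1+\gamma(x-1)$ gives

$$
\ell\ge\gamma\Big(1-\sum_ip_ie^{\gamma\delta_i}\Big)=\gamma\sum_ip_if(\delta_i),\qquad f(x)=1-e^{\gamma x}+\gamma(e^x-1).
$$

The function $f$ is positive away from zero. The ratio $\chi/f$ extends continuously to zero, tends to $1/\gamma$ at $+\infty$, and is asymptotic to $|x|/(1-\gamma)$ at $-\infty$. Thus $\chi\le C(1+L)f$ on $[-2L,\infty)$, and

$$
\ell\le\gamma^2D\le C(1+L)\,\ell .
$$

Minimizing the average of $D$ over $\Theta_B$ gives ratio $O(\log\kappa)$. $\square$

### B.2 The Case α > 2

Define the group terms $\ell_k=gM_k^\sigma+A_k-1-g$. For a fixed group, put

$$
a_1=\log M_k,\qquad a_2=\gamma^{-1}\log H_k,\qquad D=a_1+a_2.
$$

These three functions are convex in $\mathbf v$, and $D\ge0$ by Jensen's inequality. Since $A_k=e^{gD-g\sigma a_1}$,

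$$
\ell_k=g\chi(\sigma a_1)+\chi(gD-g\sigma a_1)+gD\ge0.\tag{5}
$$

**Lemma 1 (Decomposition).** *If $Z(\mathbf v+s\mathbf 1)\le1$, then*

$$
\ell(\mathbf v)\le\sum_kP_k\ell_k(\mathbf v+s\mathbf 1).
$$

*Equality holds for $s=-\sigma^{-1}\log Z(\mathbf v)$.*

*Proof.* A shift by $s\mathbf 1$ leaves the allocation unchanged and multiplies $Z$ by $e^{\sigma s}$. At the shifted point, (3) reads

$$
\ell=Z^g\sum_kP_k\ell_k+Z^g(1+g-gZ)-1.
$$

The function $Z^g(1+g-gZ)$ increases on $[0,1]$ and equals one at $Z=1$. Together with (5), this proves both claims. $\square$

**Lemma 2 (Convex approximation).** *Let $\Lambda=1+e^L/L$. There is an explicit convex function $\tilde\ell_k(\mathbf v,s)$ on $\prod_iI_i\times\mathbb R$ such that*

$$
C^{-1}\tilde\ell_k(\mathbf v,s)\le\ell_k(\mathbf v+s\mathbf 1)\le C\Lambda^\omega\,\tilde\ell_k(\mathbf v,s).
$$

*Proof.* Evaluate all group quantities at $\mathbf v+s\mathbf 1$. We build one convex term for small values of $\ell_k$ and another for large values.

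*Small values.* Let $\operatorname{hub}(x)$ equal $0$ for $x\le0$, $x^2$ for $0\le x\le1$, and $2x-1$ for $x\ge1$. This function is convex, nondecreasing and $2$-Lipschitz. Hence

$$
h=D+\operatorname{hub}(a_1)+\operatorname{hub}(a_2)
$$

is convex. Since $a_2=D-a_1$,

$$
D+\operatorname{hub}(|a_1|)\le h\le3D+\operatorname{hub}(|a_1|).
$$

We have $\operatorname{hub}(|x|)\le C\chi(\sigma x)$ for all $x$, so (5) gives $h\le C\ell_k$. If $h\le1$, then $D\le1$ and $|a_1|\le1$. In that case (5) also gives $\ell_k\le C(D+a_1^2)\le Ch$.

*Large values.* Let $\operatorname{sec}_i$ be the affine function that agrees with the exponential at both ends of $I_i$. At distance $x\in[0,L]$ from the left end, its ratio to the exponential is

$$
e^{-x}\big(1+x(e^L-1)/L\big)\in[1,\Lambda].
$$

Define

$$
\tilde A_k=\Big(e^s\sum_{i\in G_k}p_{i|k}\operatorname{sec}_i(v_i)\Big)^{-\omega}H_k^\gamma .
$$

A negative power of a positive affine function is log-convex. Since $\omega>0$, the function $\tilde A_k$ is therefore convex, and $\tilde A_k\le A_k\le\Lambda^\omega\tilde A_k$.

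Now set

$$
\tilde\ell_k=h+\big(gM_k^\sigma+\tilde A_k-1-g\big)_+ .
$$

This function is convex and is at most $h+\ell_k\le C\ell_k$. The other inequality was shown above for $h\le1$. For $h>1$,

$$
\ell_k\le\Lambda^\omega(gM_k^\sigma+\tilde A_k)\le(1+g)\Lambda^\omega\tilde\ell_k.\qquad\square
$$

The algorithm introduces one shift $s\in[-L-1,L]$ per instance. It minimizes the average of $\sum_kP_k\tilde\ell_k$ over $\theta\in\Theta_B$ and the shifts, subject to the convex constraints $\sigma s+\log Z(\mathbf v)\le0$. These constraints hold strictly whenever $s<-L$.

By Lemmas 1 and 2, the regret at any feasible point is at most $C\Lambda^\omega$ times the objective. At a minimizer of $\hat\ell$ over $\Theta_B$, the shifts that give equality in Lemma 1 lie in $[-L,L]$, and the objective is at most $C\cdot\mathrm{OPT}$. The ratio is therefore $O(\Lambda^\omega)$. Since $e^L=\kappa^{1-1/\alpha}$, this is the stated bound. $\square$

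## Appendix C. Lower Bounds

### C.1 Supporting Lemmas

A Smooth Label Cover input consists of a regular graph $(V,E)$ and maps $\Pi_{e,u}:[n]\to[n']$ for each edge $e$ and endpoint $u$. A labeling satisfies an edge if the labels of its two endpoints have the same image.

**Lemma 3 (Guruswami et al., 2012; as stated by Briët et al., 2015, Theorem 2.1).** *For all $\zeta,\nu>0$ there are constants $n,n'$, and a constant $t$ depending only on $\zeta$, such that the following holds. It is NP-hard to distinguish inputs where some labeling satisfies every edge (YES) from inputs where every labeling satisfies less than a $\zeta$ fraction of the edges (NO). Moreover, the inputs have these properties:*

- *For each vertex $u$ and distinct labels $i,i'$, at most a $\nu$ fraction of the edges at $u$ have $\Pi_{e,u}(i)=\Pi_{e,u}(i')$.*
- *Every preimage $\Pi_{e,u}^{-1}(j)$ has at most $t$ elements.*
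- *Any $\delta$ fraction of the vertices induces at least a $\delta^2/2$ fraction of the edges.*

Fix an integer $J\ge1$ and a rational $\pi\in(0,1)$. Call a closed set $\mathcal U\subseteq\mathbb R^J$ *$p_0$-admissible*, for $p_0>0$, if:

- it contains a neighborhood of $\pi\mathbf 1$;
- it meets each axis-parallel line in at most two intervals;
- it has probability at least $p_0$ under $\mathcal N(\pi\mathbf 1,a^2I)$ for every $a\ge0$.

**Lemma 4 (Checks and tests).** *Let $\mathcal U$ be $p_0$-admissible. There are constants $\zeta,\nu,\delta>0$ with the following property. From an input of Lemma 3, one can construct in polynomial time a list of rational linear forms in a vector $\mathbf b$, called checks, and a list of rational affine maps $\mathbf b\mapsto\mathbf w\in\mathbb R^J$ with constant term $\pi\mathbf 1$, called tests, such that:*

- *In the YES case, some $\mathbf b$ makes every check zero, and a uniformly chosen test then has law $\mathrm{Bernoulli}(\pi)^J$.*
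- *In the NO case, if every check has absolute value at most $\delta/4$, then at least a $p_0/2$ fraction of the tests lie in $\mathcal U$.*

*Proof.* Introduce a vector $\mathbf b_u\in\mathbb R^n$ for each vertex. For each edge $e=(u,u')$ and each $j\in[n']$, include the check

$$
\sum_{i:\,\Pi_{e,u}(i)=j}b_u(i)-\sum_{i:\,\Pi_{e,u'}(i)=j}b_{u'}(i).\tag{6}
$$

For each vertex $u$ and each $\xi\in\{0,1\}^{J\times n}$, include the test with coordinates

$$
w_j=\pi+\sum_ib_u(i)(\xi_{ji}-\pi),\qquad j\in[J].
$$

Its multiplicity is proportional to the probability of $\xi$ under independent $\mathrm{Bernoulli}(\pi)$ entries. Since $J$, $n$ and $\pi$ are fixed, both lists have polynomial size. In the YES case, let $\mathbf b_u$ be the basis vector of the label of $u$.

Consider the NO case, with $\delta\in(0,1)$ to be chosen. Set $\zeta=\delta^6/1024$, which determines $t$. Then choose $\nu$ with $\nu(16t^2/\delta^2)^2\le\delta^2/4$. Let $R_u=\max\{1,\|\mathbf b_u\|_2\}$, and call $u$ *heavy* if $\|\mathbf b_u\|_\infty>\delta R_u$.

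*Step 1: less than a $\delta$ fraction of the vertices are heavy.* Suppose otherwise, and define

$$
X_u=\{i:|b_u(i)|\ge\delta R_u/4\},\qquad Y_u=\{i:|b_u(i)|\ge\delta R_u/(4t)\}.
$$

These sets have at most $16/\delta^2$ and $16t^2/\delta^2$ elements, respectively. At least a $\delta^2/2$ fraction of the edges have two heavy endpoints. By a union bound over pairs of labels, at most a $\delta^2/4$ fraction have an endpoint $u$ at which $\Pi_{e,u}$ is not injective on $Y_u$.

Take an edge $e=(u,u')$ that has heavy endpoints and is injective in this sense at both. Order the endpoints so that $R_u\ge R_{u'}$. Choose $i$ with $|b_u(i)|>\delta R_u$, and let $j=\Pi_{e,u}(i)$.

All other labels in the first sum of (6) lie outside $Y_u$, so that sum exceeds $3\delta R_u/4$ in absolute value. The second sum therefore exceeds $3\delta R_u/4-\delta/4\ge\delta R_{u'}/2$ in absolute value. Its terms outside $Y_{u'}$ contribute at most $\delta R_{u'}/4$, and it has at most one term in $Y_{u'}$. Hence some label in $X_{u'}$ maps to $j$.

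Label each heavy vertex $u$ independently and uniformly from $X_u$. The expected fraction of satisfied edges is at least $(\delta^2/4)(\delta^2/16)^2=\zeta$, a contradiction.

*Step 2: the tests of any other vertex often lie in $\mathcal U$.* Fix a vertex $u$ that is not heavy. The coordinates of its random test are i.i.d., with mean $\pi$ and variance $\pi(1-\pi)\|\mathbf b_u\|_2^2$. The implied constants below depend only on $J$, $\pi$ and $\mathcal U$.

If $\|\mathbf b_u\|_2\le\sqrt\delta$, Chebyshev's inequality gives $\Pr(\mathbf w\in\mathcal U)\ge1-O(\delta)$.

Otherwise $\|\mathbf b_u\|_\infty\le\sqrt\delta\,\|\mathbf b_u\|_2$. By the Berry–Esseen theorem, the distribution function of $w_j$ differs from the Gaussian one with the same mean and variance by at most $O(\|\mathbf b_u\|_3^3/\|\mathbf b_u\|_2^3)=O(\sqrt\delta)$. Replace the coordinates by independent Gaussians one at a time. Each section of $\mathcal U$ consists of at most two intervals, so each replacement changes $\Pr(\mathbf w\in\mathcal U)$ by $O(\sqrt\delta)$. Thus $\Pr(\mathbf w\in\mathcal U)\ge p_0-O(\sqrt\delta)$.

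The fraction of all tests in $\mathcal U$ is at least $(1-\delta)(p_0-O(\sqrt\delta))$. This is at least $p_0/2$ for small $\delta$. $\square$

A *gadget* is a fixed instance without features, together with a rational affine map $\mathbf z:\mathbb R^J\to\mathbb R^m$ that sends $\{0,1\}^J$ into $[0,B]^m$.

**Lemma 5 (From gadgets to hardness).** *Let $\alpha\ne1$ and let $\mathcal U$ be $p_0$-admissible. Suppose that a gadget satisfies two conditions:*

- *$\mathbb E\,\ell(\mathbf z(\mathbf w))\le\ell_{\rm yes}$ for $\mathbf w\sim\mathrm{Bernoulli}(\pi)^J$.*
- *For some $\eta>0$, the regret is at least $\ell_{\rm no}>0$ at all scores within sup-distance $\eta$ of $\mathbf z(\mathcal U)$.*

*Unless $\mathrm P=\mathrm{NP}$, there is no $\rho$-approximation algorithm with $\rho\,\ell_{\rm yes}<p_0\ell_{\rm no}/2$.*

*Proof.* Let $\theta=(\theta_0,\mathbf b)$. For each of the $T$ tests $\mathbf w$ of Lemma 4, include a copy of the gadget with scores

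$$
\mathbf z(\mathbf w(\mathbf b))+(\theta_0-1)\,\mathbf z(\pi\mathbf 1).\tag{7}
$$

These scores are linear in $\theta$, so they define the features.

For each check, add a pair instance with true scores $(0,0)$, whose first score is the check and whose second score is zero. Add one more pair instance with true scores $(B,0)$ and scores $(B\theta_0,0)$. By (4), if a check exceeds $\delta/4$ in absolute value, or if $B|\theta_0-1|>\eta$, the corresponding regret is at least a constant $\ell_0>0$. Repeat every pair instance $T\lceil\ell_{\rm no}/\ell_0\rceil$ times.

In the YES case, take $\theta_0=1$ and $\mathbf b$ from Lemma 4. This parameter lies in $\Theta_B$, and its total regret is at most $T\ell_{\rm yes}$.

In the NO case, consider any $\theta$. If it violates one of the tolerances above, its total regret is at least $T\ell_{\rm no}$. Otherwise, the second term of (7) is at most $\eta$ in every coordinate, and Lemma 4 gives total regret at least $Tp_0\ell_{\rm no}/2$.

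Run the approximation algorithm with $\varepsilon$ equal to a small constant times $T/N$. The regret of its output distinguishes the two cases. Working with logarithms makes this comparison polynomial-time even when $\theta$ is large. $\square$

### C.2 Lower Bounds in Theorem 1

Since $\rho^*\ge1$, we may assume that $B$ exceeds a constant depending on $\alpha$.

**The case $\alpha<1$.** Use the pair instance with true scores $(0,0)$, and set

$$
J=1,\qquad \mathbf z(w)=(Bw,0),\qquad \pi=1/\lceil B\rceil,\qquad \mathcal U=[\pi/2,\infty).
$$

The set $\mathcal U$ is $\tfrac12$-admissible. The regret is at most one and vanishes at $w=0$, so we may take $\ell_{\rm yes}=1/B$. On $\mathcal U$ we have $\Delta\ge1/4$, and moving the scores by at most $1/16$ leaves $\Delta\ge1/8$. By (4), we may take $\ell_{\rm no}=F(1/8)$, which depends only on $\alpha$. Lemma 5 gives $\rho^*\ge BF(1/8)/4$.

**The case $\alpha>2$.** Take two groups of $J$ stakeholders each, with unit costs and true scores zero. Then $P_1=P_2=1/2$. Give member $j$ of the first group the score $B(1-w_j)$, so that $v_j=-L(1-w_j)$. Give the second group zero scores, so that $M_2=A_2=1$. Let $\pi=1/\lceil L\rceil$.

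*Bernoulli inputs.* For $\mathbf w\in\{0,1\}^J$,

$$
H_1\le e^{\gamma L},\qquad \max\Big\{e^{-L},\frac1J\sum_jw_j\Big\}\le M_1\le1 .
$$

In particular $Z\le1$, so (3) gives $\ell\le A_1\le e^{gL}M_1^{-\omega}$. By the law of large numbers and bounded convergence, we can fix $J$ so that $\mathbb EM_1^{-\omega}\le2\pi^{-\omega}$. Then

$$
\mathbb E\,\ell\le\mathbb EA_1\le\ell_{\rm yes}:=2(2L)^\omega e^{gL}.\tag{8}
$$

*Gaussian inputs.* View $A_1$ as a function of the errors of the first group. It decreases in every coordinate, and $A_1(\mathbf y+s\mathbf 1)=e^{-\sigma gs}A_1(\mathbf y)$. Since $\gamma>1$, Jensen's inequality gives $H_1(\mathbf y)^\gamma\ge M_1(-\mathbf y)^g$. Since $g>\omega$, the Cauchy–Schwarz inequality then gives

$$
A_1(\mathbf y)A_1(-\mathbf y)\ge\big(M_1(\mathbf y)M_1(-\mathbf y)\big)^{g-\omega}\ge1.\tag{9}
$$

Define

$$
\mathcal U=\big\{\mathbf w:A_1(\mathbf v(\mathbf w))\ge e^{\sigma g(L-2)}\big\}.
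$$

By monotonicity, its axis-parallel sections are intervals. At $\mathbf w=\pi\mathbf 1+\mathbf y/L$, we have $A_1(\mathbf v(\mathbf w))\ge e^{\sigma g(L-1)}A_1(\mathbf y)$. Since $A_1(\mathbf 0)=1$, the set $\mathcal U$ contains a neighborhood of $\pi\mathbf 1$. By (9), it contains at least one of any two points that are symmetric about $\pi\mathbf 1$. Hence it is $\tfrac12$-admissible.

On $\mathbf z(\mathcal U)$ we have $Z\ge1/2$, so (3) gives $1+\ell\ge2^{-g-1}e^{\sigma g(L-2)}$. The function $\log(1+\ell)$ is Lipschitz in the scores for the sup norm, with a constant depending only on $\alpha$. For small $\eta$ and large $L$, we may therefore take $\ell_{\rm no}=e^{\sigma gL}/C$. Since $\sigma g-g=\omega$, Lemma 5 and (8) give

$$
\rho^*\ge C^{-1}(e^L/L)^\omega.\qquad\square
$$

### C.3 Proof of Theorem 3

Let $\psi=\log\phi$ for the softplus link, so that $\psi(0)=0$. The inequalities $x/(1+x)<\log(1+x)<x$ for $x>0$ show that $\psi$ is $1$-Lipschitz and strictly concave. It is also real-analytic, and $\psi(z)-z$ is bounded on $(-\infty,B]$.

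Use the pair instance with true scores $(B/2,0)$. For $a\in(0,B/2)$, set $\mathbf z(w)=(B(1+w)/2,\ aw)$. The regret is $F(\Delta_a(w))$, where

$$
\Delta_a(w)=\psi\big(B(1+w)/2\big)-\psi(aw)-\psi(B/2).
$$

We have $\Delta_a(0)=0$ for every $a$. Strict concavity gives $0<\psi(B)-\psi(B/2)<\psi(B/2)$, so some $a_*\in(0,B/2)$ satisfies $\Delta_{a_*}(1)=0$. For $w\le0$,

$$
\Delta_a(w)\le(B/2-a)w+O(1),\tag{10}
$$

uniformly in $a$. The analytic function $\Delta_{a_*}$ is therefore not identically zero, and we can choose a rational $\pi\in(0,1)$ with $\Delta_{a_*}(\pi)\ne0$.

By continuity and (10), there are constants $w_0,\eta_0,\Delta_0>0$ such that, for all $a$ close enough to $a_*$, we have $|\Delta_a|\ge\Delta_0$ on

$$
\mathcal U=(-\infty,-w_0]\cup[\pi-\eta_0,\pi+\eta_0].
$$

The probability of $\mathcal U$ under a Gaussian with mean $\pi$ is positive and continuous in the variance. It tends to $1$ as the variance tends to zero, and to $1/2$ as the variance tends to infinity. So $\mathcal U$ is $p_0$-admissible for some $p_0>0$.

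Moving the scores by at most $\Delta_0/4$ leaves $|\Delta|\ge\Delta_0/2$. By (4), we may take $\ell_{\rm no}=\min\{F(\Delta_0/2),F(-\Delta_0/2)\}>0$. Neither $p_0$ nor $\ell_{\rm no}$ depends on $a$.

On the other hand, $\ell_{\rm yes}=\pi F(\Delta_a(1))$ tends to zero as rational values of $a$ approach $a_*$. Lemma 5 therefore excludes every constant ratio. $\square$

## Appendix D. Proof of Theorem 2

*Part 1.* For a vector $\mathbf v'$, consider the allocation defined by

$$
\frac{d_i}{d_i^*}=\frac{e^{v_i'}}{\sum_jp_je^{v_j'}}.
$$

Each $d_i^*/d_i$ is log-convex in $\mathbf v'$. By (2), the regret $\ell'(\mathbf v')$ of this allocation is convex.

Substitute $v_i'=v_i+(\sigma-1)\log M_k(\mathbf v)$ for $i\in G_k$. Then $M_k(\mathbf v')=M_k(\mathbf v)^\sigma$, and Proposition 1 gives $\ell'(\mathbf v')=\ell(\mathbf v)$. The substitution has the inverse

$$
v_i=v_i'+(1/\sigma-1)\log M_k(\mathbf v').
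$$

Both maps add a constant within each group. Since the features include group indicators, both preserve the affine space of error vectors that some $\theta$ realizes.

Every $\theta\in\Theta_B$ maps to a point with $\|\mathbf v'\|_\infty\le\sigma L$. Minimize $\ell'$ over the realizable vectors in this box, apply the inverse map, and round the group intercepts. The resulting parameter has regret at most $\mathrm{OPT}+\varepsilon$.

*Part 2.* The upper bound follows from Theorem 1. For the lower bound, take the checks and the $T$ tests used for $\alpha>2$ in Appendix C.2. Build one instance from the following groups:

- for each test, a copy of the gadget's first group, with scores as in (7);
- for each check, a singleton whose score is the check and whose true score is $0$;
- a singleton with score $B\theta_0$ and true score $B$;
- a singleton with score $0$ and true score $0$.

The test groups have unit costs, so they have $S_k=J$ and equal shares. Let $P$ be their total share. Give all singletons a common cost $c$, so that they have $S_k\ge(c/\kappa)^{|\tau|}$. For any constant $C_1$, an integer $c$ that is polynomial in $T$ makes every singleton's share at least $C_1P$. The share $P$ remains inverse polynomial in the input size.

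In the YES case, take the same parameter as in Lemma 5. The singletons have zero error, and the test groups have $M_k\le1$. Hence $Z\le1$, and $\ell_k\le A_k$ for each test group. Lemma 1 and (8) give $\mathrm{OPT}\le P\ell_{\rm yes}$.

In the NO case, take any $\theta$ and the shift $s$ that gives equality in Lemma 1. Fix a small constant $\eta'>0$. By (5), a singleton has $\ell_k\ge g\chi(\sigma(v_i+s))$. If some singleton has $|v_i+s|>\eta'$, then $\ell\ge Pe^{\sigma gL}$, provided $C_1$ is large enough.

Otherwise, the last singleton gives $|s|\le\eta'$. Every check, and also $B(\theta_0-1)$, then has absolute value at most $2\eta'/|\tau|$. For small $\eta'$, Lemma 4 places at least a quarter of the tests in $\mathcal U$. The errors of their groups differ from $\mathbf v(\mathbf w)$ by at most $3\eta'$ after the shift, so each such group has

$$
\ell_k\ge\tfrac12e^{\sigma g(L-2)}-1-g.
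$$

In both cases, $\ell\ge Pe^{\sigma gL}/C$ for large $L$. Taking $\varepsilon$ to be a small multiple of $P$ excludes ratios below a constant multiple of $(e^L/L)^\omega$. $\square$
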